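\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\KKT}{\mathrm{KKT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Zs}{\mathcal Z^*}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Softly Restarted PDHG: The Exact Optimal Linear Rate for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the best convergence guarantee that a deterministic matrix-free method can have for linear programming (LP), in terms of the sharpness constant $\alpha$ of the KKT error. With $\kappa=\|A\|/\alpha$, Lu and Yang proved that restarted primal-dual hybrid gradient (PDHG) needs $O(\sqrt{1+R^2}\,\kappa\log(1/\epsilon))$ iterations, where $R$ bounds the iterates. We present a softly restarted PDHG that satisfies
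\[
\dist(z^k,\Zs)\le\Big(1-\frac1\kappa\Big)\Big(\frac{\kappa-1}{\kappa+1}\Big)^{k-1}\frac{\KKT(z^0)}{\alpha}
\]
on every solvable LP. The bound is free of $R$, and its rate is the Chebyshev rate for linear equations. For every $k$ and $\kappa$, it equals the minimax error of deterministic methods that use the same number of rounds of matrix-vector products. A variant that does not know $\alpha$ attains the same leading term $\frac\kappa2\log(1/\epsilon)$ in its iteration bound.
\end{abstract}

\section{Introduction}
Linear programming (LP) is now solved at large scale by first-order methods, which access the constraint matrix $A$ only through matrix-vector products. The solvers PDLP~\cite{pdlp} and cuPDLP.jl~\cite{cupdlp} are built on restarted primal-dual hybrid gradient (PDHG). The second one restarts whenever the KKT error has dropped by a fixed factor.

Lu and Yang~\cite[Appendix A]{cupdlp} showed that this scheme reaches accuracy $\epsilon$ in $O(\sqrt{1+R^2}\,\kappa\log(1/\epsilon))$ iterations. Here $\kappa=\|A\|/\alpha$, the constant $\alpha$ is the sharpness of the KKT error, and $R$ bounds the norms of the iterates. The known lower bounds come from linear equations, for which the Chebyshev method contracts at the rate $(\kappa-1)/(\kappa+1)$. Two gaps remain. One is the factor $\sqrt{1+R^2}$, which can be arbitrarily large. The other is part of any restarting argument: restarting a bound of the form $C/k$ gives at best the factor $e^{-1/(eC)}$ per iteration. Moreover, the Chebyshev rate is unattainable for general smooth strongly convex functions~\cite{drori}. This raises the question:
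\begin{center}
\textit{Are linear programs any harder than linear equations with the same $\kappa$?}
\end{center}
We show that they are not. Our method replaces occasional full restarts by a small restart in every iteration. The results are as follows.
\begin{itemize}
\item The method has the Chebyshev rate on every solvable LP from the first iteration on, with no dependence on $R$ (Theorem~\ref{thm:main}). Neither uniqueness nor nondegeneracy is assumed.
\item If $\alpha$ is unknown, a restart rule based on the KKT error keeps the leading term of the iteration bound (Theorem~\ref{thm:adaptive}).
\item For a given number of rounds of products, the bound is exactly optimal, including its prefactor. For a given total number of products, the error is optimal within a factor $\sqrt2$ (Theorem~\ref{thm:lower}).
\end{itemize}
Table~\ref{tab:compare} compares the guarantees. Removing $R$ is the easier part. Once the duality gap is treated as a hard constraint, a known method already has the order $\kappa\log(1/\epsilon)$. The main contribution is the exact rate.

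\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
 & \textbf{Products per unit of $\log(1/\epsilon)$} & \textbf{Needs $\alpha$}\\ \hline
Restarted PDHG with KKT error~\cite{cupdlp} & $32\sqrt2\,e\sqrt{1+R^2}\,\kappa$ & no\\
Restarted fast gradient~\cite{nng} applied to \eqref{eq:feas} & $8e\,\kappa$ & yes\\
Algorithm~\ref{alg:soft} & $2\kappa$ & yes\\
Algorithm~\ref{alg:adaptive} & $(2+o(1))\kappa$ & no\\
Lower bound (Theorem~\ref{thm:lower}) & $2\kappa$ & \\ \hline
\end{tabular}
\caption{Leading terms, for large $\kappa$ and small $\epsilon$, of the number of products with $A$ or $A^\top$.}
\label{tab:compare}
\end{table}

\subsection{Related literature}
{\bf Restarted PDHG for LP.} PDHG and its over-relaxation are analyzed in~\cite{cp,condat}. Applegate et al.~\cite{ahll} proved the bound $O((\|A\|/\mu)\log(1/\epsilon))$, where $\mu$ is the sharpness of the normalized duality gap. Their estimate of $\mu$ is of order $\alpha/\sqrt{1+R^2}$. Halpern anchoring and reflection~\cite{halpern,hpr} improve the constants and the practical performance, and they are the closest algorithmic relatives of our method. The linear rates in these works are optimal only in order. Appendix~\ref{app:gap} shows that, after a warm start, our method also attains the optimal leading constant in terms of $\mu$. Bounds in other condition measures~\cite{xf1,xf2,hinder,cole} are in general not comparable with ours.

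{\bf Quadratic growth.} Minimizing a squared KKT residual by an accelerated method appears in~\cite{llm}. Linear rates under quadratic growth are obtained by restarts in~\cite{nng} and by constant momentum in~\cite{adlr}. No guarantee that covers all smooth strongly convex functions with condition number $\kappa^2$ can contract the distance faster than $1-1/\kappa$ per gradient~\cite{drori}. This would correspond to $4\kappa$ in Table~\ref{tab:compare}.

{\bf Exactly optimal methods.} Without constraints, our iteration reduces to second-order Richardson iteration, or the heavy-ball method~\cite{gv,polyak}. That method does not accelerate on general smooth strongly convex functions~\cite{gtd}. Our potential has a negative term that is compensated only by the assumption on the problem, as in the analyses of the triple momentum method and ITEM~\cite{tmm,item}. Testing a guessed parameter against the decay it predicts is a standard device~\cite{hy,nesterov}.

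{\bf Lower bounds.} We use the adversary of Nemirovsky~\cite{nemirovsky}; see also~\cite{ox}. The extremal polynomials are classical~\cite{akhiezer}, and our minimax value is the error of best approximation of $1/x$ on two symmetric intervals~\cite{privalov}. For linear equations, a lower bound against randomized methods is known that is within a factor of four of the upper bound~\cite{dem}.

\section{Restarted PDHG and KKT error}
Section~\ref{sec:known} recalls the guarantee of~\cite{cupdlp}, and Section~\ref{sec:feas} gives the formulation on which our method runs. Vector norms are Euclidean, matrix norms are spectral, and logarithms are natural.

Consider an LP that has an optimal solution,
\begin{equation}\label{eq:lp}
\min_{x\in\cK}\ c^\top x\quad\text{s.t.}\quad Ax=b,
\end{equation}
where $A\in\R^{m\times n}$ and $\cK=\R^{n_1}_+\times\R^{n-n_1}$. The \emph{standard form} is the case $\cK=\R^n_+$. For $z=(x,y)$, let
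\[
\KKT(z)=\big\|\big(Ax-b,\ x-\proj_\cK(x),\ \proj_\cK(A^\top y-c),\ [c^\top x-b^\top y]^+\big)\big\|.
\]
In standard form this is the KKT error of~\cite[Appendix A]{cupdlp}. Its zero set is the set $\Zs$ of optimal primal-dual pairs.

\begin{prop}[\cite{hoffman}]
There is $\alpha>0$ such that, for all $z$,
\begin{equation}\label{eq:sharp}
\alpha\,\dist(z,\Zs)\le\KKT(z).
\end{equation}
\end{prop}
Throughout, $L\ge\|A\|$ is a known positive bound and $\kappa=L/\alpha$. Since \eqref{eq:sharp} remains true when $\alpha$ is decreased, we assume $\kappa>1$.

\subsection{The guarantee for restarted PDHG}\label{sec:known}
The method analyzed in~\cite{cupdlp} runs PDHG with step-size $s\le1/(2\|A\|)$. It restarts from the average iterate once the KKT error of that average has fallen by a factor $\beta$. Each epoch has length at most $8\sqrt2\sqrt{1+R^2}/(\alpha s\beta)$, and after $j$ epochs the distance to $\Zs$ is at most $\beta^j\KKT(z^0)/\alpha$. The choice $s=1/(2\|A\|)$, $\beta=1/e$ gives the entry in Table~\ref{tab:compare}.

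The epoch length of that method can really grow with $R$. Take the scalar LP with $A=1$ and $b=c=t\ge2$, for which $\alpha=1/2$ is valid and $R=\Theta(t)$. Use $s=1/2$, and start from $(u,v):=(x-t,y-t)=(1,1)$. One step is $(u^+,v^+)=(u+v/2,(v-u)/2)$, which multiplies $u^2+uv+v^2$ by $3/4$. So $|u|,|u+v|\le\sqrt3$ from the first step on, and the projection is inactive. Since $u^+-v^+=3(u+v)-3(u^++v^+)$, the average of $k$ iterates has duality gap at least $(6-3\sqrt3)t/k$. The initial KKT error is $\sqrt2$, so the first restart takes more than $t/2$ iterations.

\subsection{A feasibility formulation}\label{sec:feas}
Define
\[
\cC=\{(x,y):x\in\cK,\ c^\top x\le b^\top y\},\quad \cD=\R^m\times\cK,\quad
B=\frac1L\begin{pmatrix}A&0\\0&A^\top\end{pmatrix},\quad d=\frac1L\begin{pmatrix}b\\c\end{pmatrix}.
\]
Then $\|B\|\le1$. With $\cD^\circ$ the polar cone of $\cD$, the set $\Zs$ consists of the solutions of
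\begin{equation}\label{eq:feas}
z\in\cC,\qquad Bz-d\in\cD^\circ .
\end{equation}
The residual $\res(z):=\|\proj_\cD(Bz-d)\|=\dist(Bz-d,\cD^\circ)$ equals $\KKT(z)/L$ on $\cC$.

The set $\cC$ contains $0$. The projection of $(x,y)$ onto $\cC$ is $(\proj_\cK(x-\lambda c),\,y+\lambda b)$, with the least $\lambda\ge0$ that makes the duality gap nonpositive. This is a one-dimensional search over at most $n$ breakpoints. It takes $O(m+n)$ operations~\cite{brucker} and does not involve $A$.

\section{Softly restarted PDHG}
Section~\ref{sec:design} describes the method, Section~\ref{sec:theory} proves its rate, and Section~\ref{sec:adaptive} removes the need to know $\alpha$.

\subsection{Design of the method}\label{sec:design}
\begin{algorithm}[ht]
\caption{Softly restarted PDHG}\label{alg:soft}
\KwIn{$z^0\in\cC$ and $a\in(0,1)$.}
$q\leftarrow\frac{1-a}{1+a}$, \ $u^0\leftarrow z^0$, \ $\bar z^0\leftarrow z^0$, \ $w^0\leftarrow\frac1a\proj_\cD(Bz^0-d)$\;
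\For{$k=0,1,\dots$}{
$z^{k+1}\leftarrow\proj_\cC\big(\frac{u^k+a\bar z^k}{1+a}-B^\top w^k\big)$\;
$u^{k+1}\leftarrow(1+q)z^{k+1}-qu^k$\;
$w^{k+1}\leftarrow(1+q)\,\proj_\cD\big((1-a)w^k+Bu^{k+1}-d\big)-qw^k$\;
$\bar z^{k+1}\leftarrow(1-q)z^{k+1}+q\bar z^k$, \quad $\tilde z^{k+1}\leftarrow az^{k+1}+(1-a)\bar z^k$\;
}
\end{algorithm}

Algorithm~\ref{alg:soft} is an over-relaxed PDHG iteration for $\min_{z\in\cC}\max_{w\in\cD}\ip{w,Bz-d}$. A full restart would move the primal variable to its average and the multiplier to zero. Here each step moves them a fraction of about $a$ of the way. The points $\tilde z^k$ do not feed back into the iteration. All of $z^k,\bar z^k,\tilde z^k$ lie in $\cC$.

A \emph{product} is a multiplication of a vector by $A$ or $A^\top$. A \emph{round} is a batch of products that do not depend on each other. Applying $B$ or $B^\top$ takes one round of two products. Starting from $z^0=0$, the point $z^k$ therefore costs $2k-1$ rounds and $4k-2$ products.

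\subsection{Theoretical guarantees}\label{sec:theory}
The analysis rests on one inequality. It does not use sharpness, and its right-hand side is the same for all optimal solutions. We can therefore choose the solution after the iterates are known.

\begin{prop}\label{prop:key}
Let $a\in(0,1)$, $\Lambda=\res(z^0)/a$ and $D_k=(1-a)q^{k-1}\Lambda$. For every $k\ge1$ and every $z^*\in\Zs$,
\begin{equation}\label{eq:key}
(1-a^2)\|z^k-z^*\|^2+\frac{\res(\tilde z^k)^2}{a^2}-\|\tilde z^k-z^*\|^2\le(1-a^2)D_k^2 .
\end{equation}
\end{prop}

\begin{proof}
The iteration commutes with translations, so we may replace $\cC$ by $\cC-z^*$ and $d$ by $d-Bz^*$. Then $z^*=0\in\cC$ and $-d\in\cD^\circ$. We drop the index $k$, write $+$ for $k+1$, and use the identities
\[
(1+q)(1+a)=2,\qquad 1-q=a(1+q),\qquad(1+q)(1-a)=2q .
\]
Since $0\in\cC$, the projection that defines $z^+$ gives
\begin{equation}\label{eq:delta}
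\Delta:=\Big\langle z^+,\ z^+-\frac{u+a\bar z}{1+a}+B^\top w\Big\rangle\le0 .
\end{equation}
By Moreau's decomposition, $(1-a)w+Bu^+-d=p+\nu$ with $p\in\cD$, $\nu\in\cD^\circ$ and $\ip{p,\nu}=0$. The update of the multiplier is $w^+=(1+q)p-qw$.

{\bf Step 1: the multiplier records a residual.} Put $v=(\bar z+au)/(1+a)$ and $\xi=Bv-d-aw$. We claim that $\xi\in\cD^\circ$ in every iteration. For $k=0$ this is Moreau's decomposition of $Bz^0-d$. From $(1-q)z^+=a(u^++qu)$ we get $v^+=qv+(1-q)u^+$. Substituting for $p$ in the update of $w$ gives
\[
aw^+=q\,aw+(1-q)(Bu^+-d-\nu).
\]
Hence $\xi^+=q\xi+(1-q)\nu\in\cD^\circ$.

{\bf Step 2: a potential contracts.} Put $h=(1+a)w-Bu$ and
\[
W=\|u\|^2-\|Bu\|^2+\|h\|^2-\|\bar z\|^2 .
\]
Let $f=(1-a)w+Bu^+=qh+(1+q)Bz^+$. Then $h^+=2p-f$, and $\|p\|^2=\ip{p,f-d}\le\ip{p,f}$. It follows that $\|h^+\|\le\|f\|$. Expanding the squares,
\begin{align*}
\|f\|^2-\|Bu^+\|^2&=q^2\big(\|h\|^2-\|Bu\|^2\big)+4q\ip{Bz^+,w},\\
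\|u^+\|^2-\|\bar z^+\|^2&=q^2\big(\|u\|^2-\|\bar z\|^2\big)+4q\Big\langle z^+,\ z^+-\frac{u+a\bar z}{1+a}\Big\rangle .
\end{align*}
Adding the two lines yields $W^+\le q^2W+4q\Delta\le q^2W$.

Initially $\|w^0\|=\Lambda$ and $\ip{w^0,Bz^0}\ge\ip{w^0,Bz^0-d}=a\Lambda^2$. Thus
\[
W_0=(1+a)^2\Lambda^2-2(1+a)\ip{w^0,Bz^0}\le(1-a^2)\Lambda^2,
\]
and $W_k\le(1-a^2)q^{2k}\Lambda^2$ for all $k$.

{\bf Step 3: the potential controls the next iterate.} Put $g=z^+-(1-a)u$ and $t=Bz^++(1-a)h$. Expanding four squares and using $h+Bu=(1+a)w$, we obtain
\begin{align*}
&\|g\|^2-\|Bg\|^2+\|t\|^2-\|\tilde z^+\|^2\\
&\qquad=(1-a)^2W+(1-a^2)\|z^+\|^2+2(1-a)\ip{z^+,(1+a)B^\top w-u-a\bar z}\\
&\qquad=(1-a)^2W-(1-a^2)\|z^+\|^2+2(1-a^2)\Delta .
\end{align*}
By $\|B\|\le1$, \eqref{eq:delta} and Step 2,
\[
(1-a^2)\|z^+\|^2+\|t\|^2-\|\tilde z^+\|^2\le(1-a)^2W_k\le(1-a^2)D_{k+1}^2 .
\]
Finally, the definition of $\xi$ gives $ah=B\bar z-(1+a)(d+\xi)$. Hence $at=B\tilde z^+-(1-a^2)(d+\xi)$, that is,
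\[
B\tilde z^+-d-at=(1-a^2)\xi+a^2(-d)\in\cD^\circ .
\]
So $\res(\tilde z^+)\le a\|t\|$, which proves \eqref{eq:key} for the index $k+1$.
\end{proof}

The main result follows by applying sharpness at $\tilde z^k$.

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:sharp} holds for all $z\in\cC$, and run Algorithm~\ref{alg:soft} with $a=1/\kappa$. Let $s_k=(2k-1)/\kappa$. Then the following hold for all $k\ge1$.
\begin{enumerate}
\item[(i)] The iterates satisfy $\|z^k-z^0\|\le3\,\KKT(z^0)/\alpha$, and they converge to a point of $\Zs$.
\item[(ii)] The KKT error satisfies $\KKT(\tilde z^k)\le(2+s_k)e^{-s_k}\,\KKT(z^0)$.
\item[(iii)] The distance to optimality satisfies $\dist(z^k,\Zs)\le E_k\,\KKT(z^0)$, where
\[
E_k:=\frac1\alpha\Big(1-\frac1\kappa\Big)\Big(\frac{\kappa-1}{\kappa+1}\Big)^{k-1}\le\frac{e^{-s_k}}{\alpha}.
\]
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:general}
The distance is at most $\epsilon\,\KKT(z^0)/\alpha$ as soon as $k\ge\frac\kappa2\log\frac1\epsilon+\frac12$. The proof does not use polyhedrality. It applies to any solvable problem \eqref{eq:feas} with a closed convex set $\cC$, a closed convex cone $\cD$ and $\|B\|\le1$, provided that $a\,\dist(z,\Zs)\le\res(z)$ on $\cC$.
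\end{rem}

\begin{proof}
We have $\Lambda=\KKT(z^0)/\alpha$ and $D_k=E_k\KKT(z^0)$. Also $D_k\le e^{-s_k}\Lambda$, because $1-a\le e^{-a}$ and $q\le e^{-2a}$. We prove the parts in reverse order.

(iii) Apply \eqref{eq:key} with $z^*=z_k^*:=\proj_{\Zs}(\tilde z^k)$. Sharpness gives $\|\tilde z^k-z_k^*\|\le\res(\tilde z^k)/a$. Hence $\|z^k-z_k^*\|\le D_k$.

(ii) The distance to $\Zs$ is convex, and $(1-q)D_k=2aq^k\Lambda$. Starting from $\dist(z^0,\Zs)\le\Lambda$, induction gives
\begin{equation}\label{eq:avg}
\dist(\bar z^k,\Zs)\le(1+2ak)q^k\Lambda .
\end{equation}
Therefore
\[
\dist(\tilde z^k,\Zs)\le aD_k+(1-a)\big(1+2a(k-1)\big)q^{k-1}\Lambda=(1+s_k)D_k .
\]
Now \eqref{eq:key} with $z^*=z_k^*$ yields $\res(\tilde z^k)/a\le\dist(\tilde z^k,\Zs)+D_k\le(2+s_k)e^{-s_k}\Lambda$.

(i) The triangle inequality through $z_k^*$ gives $\|z^k-\tilde z^k\|\le(2+s_k)D_k$. Since $z^k-\tilde z^k=(1-a)(z^k-\bar z^{k-1})$,
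\[
\|z^k-\bar z^{k-1}\|\le(2+s_k)q^{k-1}\Lambda,\qquad
\|\bar z^k-\bar z^{k-1}\|\le(1-q)(2+s_k)q^{k-1}\Lambda .
\]
We have $\sum_{i\ge1}(1-q)(2+s_i)q^{i-1}=2+a\frac{1+q}{1-q}=3$. As $s_i$ increases with $i$, the terms with $i\ge k$ sum to at least $(2+s_k)q^{k-1}$. So both $\bar z^k$ and $z^k$ lie within $3\Lambda$ of $z^0$. The sequence $\bar z^k$ has finite length and $z^k-\bar z^{k-1}\to0$, so $z^k$ converges. Its limit is in $\Zs$ by (iii).
\end{proof}

\subsection{Adaptive restart for unknown sharpness}\label{sec:adaptive}
Part (ii) of Theorem~\ref{thm:main} can be checked while the method runs, and a violation certifies that $a$ is too large. Algorithm~\ref{alg:adaptive} accordingly restarts when the KKT error decays too slowly. Neither the test nor the restart needs extra products, because $Bz^k$, $B\bar z^k$ and $B\tilde z^k$ can be updated from the vectors $Bu^k$.

\begin{algorithm}[ht]
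\caption{Softly restarted PDHG with unknown $\alpha$}\label{alg:adaptive}
\KwIn{$z^{0,0}\in\cC\setminus\Zs$, tolerance $\epsilon\in(0,1)$ and $\eta\in(0,1]$.}
\For{$j=0,1,\dots$}{
start Algorithm~\ref{alg:soft} from $z^{j,0}$ with $a=a_j:=(1+\eta)^{-j-1}$, and set $k\leftarrow0$\;
\Repeat{$\KKT(\tilde z^{j,k})>(2+s)e^{-s}\,\KKT(z^{j,0})$}{
$k\leftarrow k+1$, \ $s\leftarrow a_j(2k-1)$, and perform one iteration to obtain $\tilde z^{j,k}$\;
\lIf{$\KKT(\tilde z^{j,k})\le\epsilon\,\KKT(z^{0,0})$}{return $\tilde z^{j,k}$}
}
$z^{j+1,0}\leftarrow$ a point of least KKT error among $z^{j,0},\tilde z^{j,1},\dots,\tilde z^{j,k}$\;
}
\end{algorithm}

\begin{thm}\label{thm:adaptive}
Suppose that \eqref{eq:sharp} holds on $\cC$. Algorithm~\ref{alg:adaptive} returns a point $z$ with $\alpha\,\dist(z,\Zs)\le\KKT(z)\le\epsilon\,\KKT(z^{0,0})$. Its total number of iterations is at most
\[
(1+\eta)^2\,\frac\kappa2\log\frac1\epsilon+\frac{4\kappa}{\eta}\log\frac9\eta .
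\]
\end{thm}

\begin{rem}
With $\eta=(\log(1/\epsilon))^{-1/2}$, the bound is $(1+o(1))\frac\kappa2\log\frac1\epsilon$ as $\epsilon\to0$, uniformly over all instances.
\end{rem}

\begin{proof}
Every epoch is finite, since $(2+s)e^{-s}\to0$. If $a_j\le1/\kappa$, then Theorem~\ref{thm:main} applies with $a_jL$ in place of $\alpha$, and no restart occurs. The last epoch $J$ therefore satisfies $1/a_J\le(1+\eta)\kappa$, and
\[
\sum_{j\le J}\frac1{a_j}\le\frac{1+\eta}{\eta\,a_J}\le\frac{4\kappa}{\eta}.
\]
Let $\tau_j$ be the length of epoch $j$. Let $K_j$ be the least KKT error among $z^{j,0}$ and the points $\tilde z^{j,k}$ with $k<\tau_j$, and put $\ell_j=\log(\KKT(z^{j,0})/K_j)\ge0$. Since $\KKT(z^{j+1,0})\le K_j$ and $K_J>\epsilon\,\KKT(z^{0,0})$, we have $\sum_j\ell_j\le\log(1/\epsilon)$.

If $\tau_j\ge2$, then iteration $\tau_j-1$ did not trigger a restart. So $s=a_j(2\tau_j-3)$ satisfies $s-\log(2+s)\le\ell_j$. For $\theta=\eta/(1+\eta)\le1/2$, concavity of the logarithm gives
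\[
\log(2+s)\le\theta(2+s)-1+\log(1/\theta)\le\theta s+\log(2/\eta).
\]
Hence $s\le(1+\eta)(\ell_j+\log(2/\eta))$, and
\[
\tau_j=\frac32+\frac{s}{2a_j}\le(1+\eta)^2\,\frac\kappa2\,\ell_j+\frac1{a_j}\log\frac9\eta .
\]
The last bound also holds when $\tau_j=1$. Summing over $j$ completes the proof.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}
We now show that Theorem~\ref{thm:main}(iii) cannot be improved. Fix $0<\alpha<L$. An \emph{instance} is a solvable LP \eqref{eq:lp}, of any dimension, such that $\|A\|\le L$, $\KKT(0)>0$ and \eqref{eq:sharp} holds for all $z$. A \emph{method} is a deterministic algorithm that knows $\cK,b,c,L,\alpha$ and learns about $A$ only through products. Its other computation is unrestricted. A round may contain up to $M$ products, where $M\ge2$ is arbitrary but independent of the dimension. The \emph{error} of a method with output $z$ is the supremum of $\dist(z,\Zs)/\KKT(0)$ over all instances.

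The hard instances are built from the following consequence of equioscillation.

\begin{lem}\label{lem:poly}
Let $a\in(0,1)$, $q=\frac{1-a}{1+a}$, $k\ge1$ and $j\in\{1,2\}$. There are a diagonal matrix $H$ with $a\le|H_{ii}|\le1$, a diagonal sign matrix $\Sigma$ and a unit vector $v$ such that
\[
v^\top\Sigma H^{-j}P(H)\,v=\frac{2q^{jk}}{(1-q)^j}
\]
for every real polynomial $P$ with $P(0)=1$ and $\deg P\le2jk+1$.
\end{lem}

\begin{proof}
Put $l=jk$, and let $V$ denote the right-hand side. The symmetric Laurent polynomial
\[
\zeta^{l-j}(\zeta-q)^j+\zeta^{j-l}(\zeta^{-1}-q)^j
\]
is a polynomial $F$ of degree $l$ in $\lambda=(1-q\zeta)(1-q/\zeta)/(1+q)^2$. Setting $\zeta=1/q$ gives $F(0)=q^{-l}(1-q^2)^j$.

As $\zeta$ traverses the upper unit semicircle, $\sqrt\lambda=|\zeta-q|/(1+q)$ increases from $a$ to $1$. The argument of $\zeta^{l-j}(\zeta-q)^j$ increases from $0$ to $l\pi$. So there are points $a=\sigma_0<\dots<\sigma_l=1$ with $F(\sigma_i^2)/F(0)=(-1)^i\sigma_i^jV$.

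Let $\nu_i$ be probability weights proportional to $\sigma_i^{j-2}/\prod_{r\ne i}|\sigma_i^2-\sigma_r^2|$. The $l$-th divided difference of a polynomial $Q$ of degree less than $l$ vanishes, so $\sum_i(-1)^i\nu_i\sigma_i^{2-j}Q(\sigma_i^2)=0$. The even part of $P$ has the form $F(\sigma^2)/F(0)+\sigma^2Q(\sigma^2)$ for such a $Q$. Hence
\[
\sum_i(-1)^i\nu_i\sigma_i^{-j}\,\frac{P(\sigma_i)+P(-\sigma_i)}2=V .
\]
Take $H$ with the entries $\pm\sigma_i$. Let the corresponding entries of $\Sigma$ and $v$ be $(-1)^i(\pm1)^j$ and $\sqrt{\nu_i/2}$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $k\ge1$, and let $E_k$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Every method that uses at most $2k$ rounds has error at least $E_k$. This remains true if only standard-form instances are allowed.
\item[(ii)] Every method that uses at most $4k-1$ products has error at least $E_k/\sqrt2$.
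\end{enumerate}
\end{thm}

\begin{rem}
By Theorems~\ref{thm:main} and~\ref{thm:lower}, the minimax error after $2k-1$ or $2k$ rounds is exactly $E_k$. The least number of products that guarantees $\dist(z,\Zs)\le\epsilon\,\KKT(0)/\alpha$ is
\[
\frac{4\log(1/\epsilon)}{\log\frac{\kappa+1}{\kappa-1}}+O(\kappa).
\]
The instances for (ii) have free variables.
\end{rem}

\begin{proof}
We take $L=1$, so that $\alpha=a=1/\kappa$ and $E_k=2q^k/(1-q)$. For general $L$, multiply $A,b,c$ in the instances below by $L$.

{\bf The adversary.} Let $G$ be a symmetric $p\times p$ matrix with singular values in $[a,1]$. For $U\in\R^{N\times p}$ with orthonormal columns, put $A_U=I+U(G-I)U^\top$. This matrix is symmetric, has singular values in $[a,1]$, and satisfies $A_UU=UG$.

The adversary maintains a subspace $S\subseteq\R^p$ on which $U$ is already fixed, with $b,c\in US$. Call a unit vector \emph{fresh} if it is orthogonal to all queries so far and to all vectors chosen earlier by the adversary. Fresh vectors exist when $N$ is large. In each round the adversary proceeds as follows.
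\begin{enumerate}
\item For each query $g$, it finds $\gamma\in S$ such that $U\gamma$ is the projection of $g$ onto $US$.
\item It enlarges $S$ by the vectors $G\gamma$, extends an orthonormal basis of $S$, and lets $U$ map the new basis vectors to fresh vectors.
\item It answers each query with $g+U(G-I)\gamma$.
\end{enumerate}
At the end it counts the output vectors $x,y$ as queries and completes $U$ with fresh vectors. All vectors chosen after a query $g$ are orthogonal to $g$, so $U^\top g=\gamma$. Thus every answer equals $A_Ug$. Also, $U^\top x$ and $U^\top y$ lie in the subspace $S$ reached after the last round.

With $\cK=\R^N$ and $A=A_U$, the only optimal pair is $(x^*,y^*)=(A^{-1}b,A^{-1}c)$, and \eqref{eq:sharp} holds with $\alpha=a$.

(i) Take $G=H$ from Lemma~\ref{lem:poly} with $j=1$. Start with $S=\mathrm{span}(v)$, $b=Uv$ and $c=0$, so that $\KKT(0)=1$. After $2k$ rounds, $U^\top x=\pi(H)v$ for a polynomial $\pi$ of degree at most $2k$. Hence
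\[
\|x^*-x\|\ge\ip{\Sigma v,U^\top(x^*-x)}=v^\top\Sigma H^{-1}\big(I-H\pi(H)\big)v=E_k .
\]
Appendix~\ref{app:standard} gives the construction in standard form.

(ii) Take $H$ from Lemma~\ref{lem:poly} with $j=2$, and let $G=H\oplus H$. Start with $S$ spanned by $(v,0)$ and $(0,v)$. Put $b=U(v,0)$ and $c=U(0,v)$, so that $\KKT(0)=\sqrt2$. Treat each product as a round.

After $t$ products, $S=\{(\pi_1(H)v,\pi_2(H)v):\pi\in\Pi_t\}$, where $\Pi_t$ is a linear space of pairs of polynomials in $\sigma$. The space $\Pi_0$ consists of the constant pairs, and $\Pi_t=\Pi_{t-1}+\mathrm{span}(\sigma\varphi_t)$ for some $\varphi_t\in\Pi_{t-1}$. The determinant is bilinear and $\det[\varphi_t,\varphi_t]=0$, so induction gives
\[
\deg\det[\pi,\pi']\le t\qquad\text{for all }\pi,\pi'\in\Pi_t .
\]
Let $\pi,\pi'$ represent $U^\top x,U^\top y$, and put $P(\sigma)=I_2-\sigma[\pi,\pi']$. Then
\[
\det P=1-\sigma\big(\det[\pi,e_2]+\det[e_1,\pi']\big)+\sigma^2\det[\pi,\pi']
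\]
has degree at most $4k+1$ and equals $1$ at $0$. Using $\|P\|_F^2\ge2|\det P|$ and then Lemma~\ref{lem:poly},
\[
\|x-x^*\|^2+\|y-y^*\|^2\ge\sum_i\frac{v_i^2}{H_{ii}^2}\|P(H_{ii})\|_F^2\ge2\,v^\top\Sigma H^{-2}(\det P)(H)\,v=E_k^2 .
\]
Taking square roots and dividing by $\KKT(0)=\sqrt2$ proves the claim.
\end{proof}

\section{Conclusion}
Measured by the sharpness of the KKT error, LP has the same optimal convergence rate as a system of linear equations, and softly restarted PDHG attains it. The lower bounds concern deterministic methods in high dimension. We have not tested the method numerically, and a GPU implementation would need an efficient one-dimensional search for the projection onto $\cC$.

\appendix
\section{The lower bound in standard form}\label{app:standard}
We complete the proof of Theorem~\ref{thm:lower}(i), again with $L=1$ and $\alpha=a$. Fix a small $\theta>0$ such that $a'=(a+\theta)/(1-\theta)<1$. Take $G=H$, $\Sigma$ and $v$ from Lemma~\ref{lem:poly} with $j=1$ and $a'$ in place of $a$. Let $E'$ be the value in that lemma, so that $E'\to E_k$ as $\theta\to0$. Put $\ell=H^{-1}\Sigma v$, and note that $\ip{\ell,v}=E'>0$. We change the adversary in two ways.

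{\bf Nearly nonnegative fresh vectors.} A fresh vector must be orthogonal to a subspace of dimension at most some $N_0$ that does not depend on $N$. Some coordinate vector $e_i$ has a projection of squared norm at most $N_0/N$ onto that subspace. Removing this projection and normalizing gives a fresh vector within $\delta=\sqrt{2N_0/N}$ of $e_i$. We use only fresh vectors of this kind.

Start with $S=\mathrm{span}(v)$ and $Uv=e_1$. Give each new basis vector of $\R^p$ the sign that makes its inner product with $\ell$ nonnegative. Then
\begin{equation}\label{eq:nonneg}
\dist(U\ell,\R^N_+)\le\delta\sqrt p\,\|\ell\| .
\end{equation}

{\bf A perturbation that rules out large outputs.} Let $g_1,\dots,g_T$, with $T\le2kM+2$, be the Gram--Schmidt basis of the queries and outputs, taken in order. Each time $U$ has been extended or completed, choose two more fresh vectors $f_t^+,f_t^-$ for every new $g_t$. Define
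\[
A^\top=(1-\theta)A_U+\frac\theta2\sum_{t=1}^T(f_t^+-f_t^-)g_t^\top,\qquad b=0,\qquad c=-e_1,\qquad\cK=\R^N_+ .
\]
A query is orthogonal to all $g_t$ and $f_t^\pm$ of later rounds. So the adversary can answer products with $A$ and $A^\top$ when they are requested.

The singular values of $A$ lie in $[a,1]$. Thus $\Zs=\{0\}\times\{y:A^\top y\le c\}$ and $\KKT(0)=1$. Inequality \eqref{eq:sharp} holds with $\alpha=a$, because $a\|x\|\le\|Ax\|$ and the point $y-A^{-\top}[A^\top y-c]^+$ is dual feasible.

{\bf The error.} Let $y$ be the dual output and $y^*$ the nearest dual feasible point. We may assume $\|y-y^*\|\le E_k$. Since $A^\top y^*\le0$, every coordinate of $A^\top y$ is at most $E_k$. Hence $\ip{f_t^\pm,A^\top y}\le E_k+\delta\|y\|$.

Write $y=\sum_t\gamma_tg_t$. The vectors $f_t^\pm$ are orthogonal to $A_Ug_s$ for $s\le t$, so
\[
\frac\theta2|\gamma_t|\le E_k+\delta\|y\|+\sum_{s>t}|\gamma_s| .
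\]
Backward induction on $t$ gives $\|y\|\le(1+2/\theta)^T(E_k+\delta\|y\|)$. For large $N$, this bounds $\|y\|$, and hence $\|A^\top y^*-c\|$, independently of $N$. By \eqref{eq:nonneg} and $A^\top y^*\le c$, we get $\ip{U\ell,A^\top y^*-c}\le o(1)$ as $N\to\infty$.

The vectors $f_t^\pm$ are orthogonal to the range of $U$. So $AU\ell=(1-\theta)U\Sigma v$, which has norm at most $1$. As before, $U^\top y=\pi(H)v$ with $\deg\pi\le2k$. Lemma~\ref{lem:poly} gives
\[
\ip{U\ell,A^\top y-c}=v^\top\Sigma H^{-1}\big(I+(1-\theta)H\pi(H)\big)v=E' .
\]
Therefore $\|y-y^*\|\ge\ip{AU\ell,y-y^*}\ge E'-o(1)$. Letting $N\to\infty$ and then $\theta\to0$ proves the claim. \qed

\section{Sharpness of the normalized duality gap}\label{app:gap}
This appendix carries the rate over to the condition measure of~\cite{ahll}. Let $\mathcal Z=\cK\times\R^m$ and $F(z)=(c-A^\top y,\ Ax-b)$. The normalized duality gap of $z\in\mathcal Z$ is
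\[
\rho_r(z)=\frac1r\max\{\ip{F(z),z-\hat z}:\hat z\in\mathcal Z,\ \|\hat z-z\|\le r\}.
\]
We first note that Theorem~\ref{thm:main} needs sharpness only near the starting point.

\begin{lem}\label{lem:local}
In the setting of Remark~\ref{rem:general}, let $a\le1/2$ and $\Lambda=\res(z^0)/a$. It suffices that $a\,\dist(z,\Zs)\le\res(z)$ for those $z\in\cC$ with $\|z-z^0\|\le7\Lambda$.
\end{lem}

\begin{proof}
Sharpness is used only at $z^0$ and at the points $\tilde z^k$. Suppose that $\tilde z^1,\dots,\tilde z^{k-1}$ lie in the ball. The proof of Theorem~\ref{thm:main} then gives $\|\bar z^{k-1}-z^0\|\le3\Lambda$, and \eqref{eq:avg} gives $\dist(\bar z^{k-1},\Zs)\le\Lambda$.

Apply \eqref{eq:key} with $z^*=\proj_{\Zs}(\bar z^{k-1})$, and put $X=\|z^k-z^*\|$. We get $\sqrt{1-a^2}\,X\le\|\tilde z^k-z^*\|+\Lambda\le aX+2\Lambda$, so $X\le6\Lambda$. Hence $\|\tilde z^k-\bar z^{k-1}\|\le a(X+\Lambda)\le4\Lambda$, and $\tilde z^k$ also lies in the ball.
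\end{proof}

\begin{thm}\label{thm:gap}
Let $0<\mu\le L$, $r>0$, $\eta\in(0,\frac12]$ and $z^0\in\mathcal Z$. Suppose that $\mu\,\dist(z,\Zs)\le\rho_r(z)$ for all $z\in\mathcal Z$ with $\|z-z^0\|\le r$, and that $\rho_r(z^0)\le\eta^3\mu r/64$. Put $\hat\kappa=(1+\eta)^2(L/\mu+1)$. Then Algorithm~\ref{alg:soft} with $a=1/\hat\kappa$, run on the data \eqref{eq:lift} from the point $(z^0,0)$, satisfies
\[
\dist(z^k,\Zs)\le\frac{8\rho_r(z^0)}{\eta\mu}\,e^{-(2k-1)/\hat\kappa}.
\]
\end{thm}

\begin{rem}
Restarted PDHG provides the warm start at a cost that does not depend on the final accuracy. Given $\mu$, the leading term is then $2(1+\eta)^2(L/\mu+1)\log(1/\epsilon)$ products. On the instances of Theorem~\ref{thm:lower}(ii) we have $\rho_r(z)=\|F(z)\|$, so $\mu=\alpha$ is valid there. The constant $2$ therefore cannot be improved as $L/\mu\to\infty$.
\end{rem}

\begin{proof}
Put $\varrho=\eta r$ and $\zeta(z)=\ip{F(z^0),z-z^0}/(\varrho L)$. Define
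\begin{equation}\label{eq:lift}
\begin{gathered}
\cC=\{(z,\zeta(z)):z\in\mathcal Z\},\qquad B(z,\zeta)-d=(-F(z)/L,\ \zeta),\\
\cD=\{(w,\tau):\tau\ge0,\ w+\tau z^0/\varrho\in\mathcal Z\}.
\end{gathered}
\end{equation}
Again $\|B\|\le1$, an iteration costs four products, and each projection is a one-dimensional search.

The cone $\cD$ is the closure of the cone generated by the vectors $(\hat z-z^0,\varrho)$ with $\hat z\in\mathcal Z$. The linear part of $F$ is skew-symmetric, so $\ip{F(z^0),z-z^0}=\ip{F(z),z-z^0}$. Therefore
\[
L\,\res(z,\zeta(z))=\mathcal G(z):=\sup_{\hat z\in\mathcal Z}\frac{\ip{F(z),z-\hat z}}{\sqrt{\varrho^2+\|\hat z-z^0\|^2}} .
\]
On $\mathcal Z$, this function vanishes exactly on $\Zs$. By convexity of $\mathcal Z$, we have $\ip{F(z^0),z^0-\hat z}\le\max\{r,\|\hat z-z^0\|\}\,\rho_r(z^0)$. Hence $\mathcal G(z^0)\le\rho_r(z^0)/\eta$, and
\[
\Lambda=\frac{\hat\kappa\,\mathcal G(z^0)}L\le\frac{8\rho_r(z^0)}{\eta\mu}\le\frac{\eta\varrho}8 .
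\]
Let $z\in\mathcal Z$ satisfy $\|z-z^0\|\le7\Lambda\le\eta^2r$. For $\|\hat z-z\|\le r$, the denominator in $\mathcal G$ is at most $r\sqrt{\eta^2+(1+\eta^2)^2}\le(1+\eta)r$. So $\dist(z,\Zs)\le(1+\eta)\mathcal G(z)/\mu$. In particular $\dist(z^0,\Zs)\le\Lambda$, and $z^*=\proj_{\Zs}(z)$ satisfies $\|z^*-z^0\|\le8\Lambda\le\eta\varrho$. Next,
\[
\varrho L\big(\zeta(z)-\zeta(z^*)\big)=\ip{F(z^*),z-z^*}+\ip{F(z^0)-F(z^*),z-z^*}.
\]
The first term equals $\ip{F(z),z-z^*}$ and lies in $[0,(1+\eta)\varrho\,\mathcal G(z)]$. The second is at most $L\eta\varrho\|z-z^*\|$ in absolute value. Thus
\[
\|z-z^*\|+|\zeta(z)-\zeta(z^*)|\le(1+\eta)\Big(\|z-z^*\|+\frac{\mathcal G(z)}L\Big)\le\hat\kappa\,\res(z,\zeta(z)).
\]
Since $\hat\kappa\ge2$, Lemma~\ref{lem:local} applies. Theorem~\ref{thm:main}(iii) then gives $\dist(z^k,\Zs)\le\Lambda e^{-(2k-1)/\hat\kappa}$.
\end{proof}

\end{document}
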